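\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\bN{\mathbb N}
\def\bE{\mathbb E}
\def\bA{\mathbb A}
\def\bK{{\bf K}}
\def\bC{{\bf C}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bz{{\bf z}}
\def\cB{{\cal B}}
\def\cG{{\cal G}}
\def\cH{{\cal H}}
\def\cS{{\cal S}}
\def\one{{\bf 1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{\bf Lebesgue Constants and Sharp Relaxed Representer Theorems for Multi-task Kernels at Random Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
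\maketitle

\begin{abstract}
Sparse multi-task learning with an $\ell^1$ penalty uses only the kernel functions centered at the sampling points. This is justified by a relaxed representer theorem, whose factor is bounded by the Lebesgue constant of kernel interpolation. We determine the growth exponents of both quantities for $m$ independent random points in a cube of any dimension $n\ge2$. For every multi-task kernel whose Hilbert space is a mixed Sobolev space of integer order $s$, the Lebesgue constant is $m^{1/2+o(1)}$. This covers the multivariate exponential kernel, for which $s=1$. The relaxed representer theorem behaves much better. For product Mat\'ern kernels and Lipschitz losses, it holds with a factor independent of $m$ whenever the regularization parameter is at least $m^{1-2s+\theta}$, $\theta>0$. For the parameter $m^{1-2s-\theta}$, the best factor is $m^{\min\{\theta,1/2\}+o(1)}$.
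\end{abstract}

\section{Introduction}
Reproducing kernel Banach spaces (RKBSs) with the $\ell^1$ norm were introduced by Song, Zhang and Hickernell \cite{SZH} as a setting for sparse kernel learning. Lin, Song and Zhang \cite{LSZ} extended the construction to multi-task learning. In computations, such a space $\cB_\bK$ is replaced by the span $\cS^\bx$ of the kernel functions at the $m$ sampling points $\bx$. This paper determines what the replacement costs when the sampling points are random and there are two or more input variables.

The cost is the factor $\beta$ in the {\it relaxed linear representer theorem}
\begin{equation}\label{relaxed}
\min_{f\in\cS^\bx}L(f(\bx),\by)+\lambda\|f\|_{\cB_\bK}\le\inf_{f\in\cB_\bK}L(f(\bx),\by)+\lambda\beta\|f\|_{\cB_\bK}.
\end{equation}
An error analysis along the lines of \cite{SZ} needs $\beta$ to be bounded or to grow slowly with $m$. By \cite{LSZ,SZH}, one may always take $\beta$ to be the Lebesgue constant $\Lambda(\bx)$ of kernel interpolation. The examples with $\Lambda(\bx)=1$ in those papers are univariate. The experiments in \cite{LSZ} instead use the multivariate exponential kernel
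\begin{equation}\label{exp}
\bK(x,x')=e^{-\|x-x'\|_1/r}\bA,\qquad x,x'\in\bR^n,
\end{equation}
with a positive definite matrix $\bA$. Its Lebesgue constant is shown there to exceed $1$ for some point sets when $n\ge2$.

The classical bounds for Lebesgue constants concern isotropic kernels and well-spaced points. De Marchi and Schaback \cite{DS} obtained $O(\sqrt m)$ at quasi-uniform points when the Fourier transform of the kernel is comparable to a power of $1+\|\xi\|_2^2$. Uniform bounds are known on compact manifolds \cite{HNW}, lattices \cite{Bej} and intervals \cite{EVH}. Wang, Song and Zhang \cite{WSZ} recently bounded the relaxed factor for $\ell^p$ penalties under decay, spacing and stability assumptions. It is stated in \cite[Section 5]{LSZ} that (\ref{exp}) satisfies the hypothesis of \cite{DS}. For $n\ge2$ it does not: its Fourier transform decays like $\|\xi\|_2^{-2}$ along the axes and like $\|\xi\|_2^{-2n}$ along the diagonal. To our knowledge, the size of neither $\Lambda(\bx)$ nor $\beta$ at random points has been determined for this kernel.

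We answer both questions for independent points in $[0,1]^n$, $n\ge2$, with a density bounded above and below. Our first main result, Theorem \ref{thm:Leb}, is that
$$
\Lambda(\bx)=m^{1/2+o(1)}\quad\mbox{in probability}.
$$
It holds for every multi-task kernel whose Hilbert space is a mixed Sobolev space of integer order $s$ with an equivalent norm. The kernel need not be translation invariant or a scalar multiple of a fixed matrix. Thus the Lebesgue constant of (\ref{exp}) jumps from $1$ to about $\sqrt m$ when a second variable is added.

Our second main result, Theorem \ref{thm:rep}, shows that this growth disappears under very mild regularization. For product Mat\'ern kernels, Lipschitz losses and $\lambda=m^{-\gamma}$, the best factor in (\ref{relaxed}) is, in probability,
\begin{equation}\label{phases}
\beta=\begin{cases}
O(1),&\gamma<2s-1,\\
m^{\gamma-(2s-1)+o(1)},&2s-1\le\gamma\le2s-\frac12,\\
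m^{1/2+o(1)},&\gamma\ge2s-\frac12.
\end{cases}
\end{equation}
The loss is not divided by $m$, so the parameters used to filter out noise lie well inside the first range. In particular, the model computed in \cite{LSZ} obeys a representer theorem with a bounded factor in every fixed dimension.

The hardest step is the lower bound for $\Lambda(\bx)$. Put $q=(\log m)^{n-1}$. Around each point there are about $q$ thin boxes of different shapes, each holding about $q$ sampling points. We show that the interpolation weights on these $q^2$ neighbors have $\ell^1$ norm at least of order $q$. We then show that weights multiply along walks from neighbor to neighbor. After $\ell$ steps this places mass about $q^\ell$ on about $q^{2\ell}$ points, and the process continues until $q^{2\ell}$ is nearly $m$. The picture resembles the tree vectors of sparse random matrices \cite{GMM} and the walk sums of Gaussian graphical models \cite{MJW}. Here the matrix is dense and no convergent walk expansion is available. We use instead that the kernel, conditioned on all points outside a walk, is almost tridiagonal on the walk.

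Section \ref{sec:ker} introduces the kernels and some approximation tools. Section \ref{sec:int} contains the Hilbert space estimates for interpolation at random points. The Lebesgue constant is determined in Section \ref{sec:leb} and the best relaxed factor in Section \ref{sec:rep}. The last section treats the square loss.

\section{Multi-task Kernels of Mixed Smoothness}\label{sec:ker}
We first fix the setting and then collect the facts about piecewise polynomials that will be needed.

\subsection{Kernels and Spaces}
Throughout, $X=[0,1]^n$ with $n\ge2$, and $s,d\in\bN$. The coordinates of $x$ are $x^{(1)},\dots,x^{(n)}$. Let $H$ be the Hilbert tensor product of $n$ copies of $H^s(0,1)$, so that
$$
\|f\|_H^2=\sum_{\alpha\in\{0,\dots,s\}^n}\|\partial^\alpha f\|_{L^2}^2 .
$$
This space is continuously and densely embedded in $C(X)$. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_1$ is the largest $\ell^1$ norm of a column.

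\begin{definition}[Mixed Smoothness]
Let $\bK:X\times X\to\bR^{d\times d}$ be a positive definite kernel with $\bK(x,x')=\bK(x',x)=\bK(x,x')^\top$. It has mixed smoothness $s$ if its reproducing kernel Hilbert space $\cH_\bK$ is the space $H^d$ of $d$-tuples of functions in $H$, with an equivalent norm.
\end{definition}

Such a kernel is admissible in the sense of \cite{LSZ}. It is bounded because $H\subset C(X)$. If $\sum_j\bK(t_j,\cdot)c_j=0$ with distinct $t_j$ and summable $c_j$, then $\sum_jc_j^\top f(t_j)=0$ for all $f\in H^d$, and density gives $c_j=0$ for all $j$. In particular, its kernel matrices are nonsingular. The RKBS $\cB_\bK$ consists of the functions $\sum_j\bK(t_j,\cdot)c_j$, with norm $\sum_j\|c_j\|_1$.

For distinct points $\bx=\{x_1,\dots,x_m\}$, let $\cS^\bx$ be the subspace of functions with centers in $\bx$. Let $\bK[\bx]$ be the matrix with blocks $\bK(x_i,x_j)$, and $\bK_\bx(t)$ the block column with blocks $\bK(t,x_j)$. The interpolation weights and the Lebesgue constant are
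$$
U(t):=\bK[\bx]^{-1}\bK_\bx(t)\in\bR^{md\times d},\qquad\Lambda(\bx):=\sup_{t\in X}\|U(t)\|_1.
$$
We write $U_j(t)$ for the $d\times d$ blocks of $U(t)$.

The main examples come from the Mat\'ern function $\varphi_s$, whose Fourier transform is a positive multiple of $(1+\xi^2)^{-s}$. Thus $\varphi_1(z)=e^{-|z|}$ and $\varphi_2(z)=(1+|z|)e^{-|z|}$. By a {\it product Mat\'ern kernel} we mean a finite sum
\begin{equation}\label{matern}
\bK(x,t)=\sum_l\bA_l\prod_{i=1}^n\varphi_s\big((x^{(i)}-t^{(i)})/r_{li}\big),
\end{equation}
where $r_{li}>0$, the $\bA_l$ are symmetric positive semidefinite, and $\sum_l\bA_l$ is positive definite. Each univariate factor generates $H^s(0,1)$, so each product generates $H$. By Aronszajn's comparison theorem, (\ref{matern}) has mixed smoothness $s$.

From now on $\bK$ has mixed smoothness $s$, and $x_1,\dots,x_m$ are independent with a density $\rho$ satisfying $0<\rho_-\le\rho\le\rho_+<\infty$ on $X$. We set
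$$
q:=(\log m)^{n-1},\qquad\tau:=m^{2s-1},
$$
and assume that $m$ is large. Note that $q\ge\log m$. Constants $c,C$ and factors $m^{o(1)}$ may depend on $n,s,d,\bK,\rho_\pm$ and on fixed parameters such as $\eta$ and $\theta$, but not on points of $X$. An event holds {\it with high probability} if its probability tends to $1$ as $m\to\infty$.

\subsection{Hyperbolic Projections}
The estimates of this subsection are of a standard kind; see \cite{DTU}. For $k\in\{0,1,\dots\}^n$ put $|k|=\sum_ik_i$ and
$$
D_k:=\{z\in\bR^n:|z^{(i)}|\le2^{-k_i}\mbox{ for all }i\},\qquad\chi_J:=\sum_{|k|=J}\one_{D_k}.
$$
Partition $[0,1]$ into dyadic intervals of length $2^{-l}$, and let $E_l$ be the $L^2$ projection onto the piecewise polynomials of degree less than $2s$. Set $E_l=0$ for $l<0$ and
$$
\Delta_k:=\bigotimes_{i=1}^n(E_{k_i}-E_{k_i-1}),\qquad\Pi_J:=\sum_{|k|\le J}\Delta_k .
$$
The $\Delta_k$ are mutually orthogonal projections. We use the same symbols for operators and their integral kernels.

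\begin{lemma}\label{lem:proj}
For integers $J,p\ge1$,
\begin{equation}\label{overlap}
\int_{\bR^n}\chi_J^p\le C_pJ^{n-1}2^{-J}.
\end{equation}
Moreover, for $p\ge2$, $t\in X$ and $f\in H$,
\begin{equation}\label{proj}
\|\Pi_J(t,\cdot)\|_{L^p}^p\le C_pJ^{n-1}2^{(p-1)J},\qquad
\|f-\Pi_Jf\|_\infty\le CJ^{\frac{n-1}2}2^{-(s-\frac12)J}\|f\|_H.
\end{equation}
\end{lemma}
\begin{proof}
If $|k|=|k'|=J$, then $\vol(D_k\cap D_{k'})=2^{n-J}2^{-\|k-k'\|_1/2}$. Hence
$$
\vol(D_{k^1}\cap\dots\cap D_{k^p})\le2^{n-J}\prod_{l=2}^p2^{-\|k^l-k^1\|_1/(2p)}.
$$
Summing gives (\ref{overlap}). Next, $|\Delta_k(t,x)|\le C2^{|k|}\one_{D_k}((x-t)/2)$, so $|\Pi_J(t,x)|\le C\sum_{j\le J}2^j\chi_j((x-t)/2)$. Minkowski's inequality gives the first bound in (\ref{proj}).

By Whitney's inequality and $H^s=B^s_{2,2}$ (see \cite{DL}), the operator $\sum_l2^{sl}(E_l-E_{l-1})$ is bounded from $H^s(0,1)$ to $L^2$. Its tensor power gives $\sum_k4^{s|k|}\|\Delta_kf\|_{L^2}^2\le C\|f\|_H^2$. Also $\|\Delta_kf\|_\infty\le C2^{|k|/2}\|\Delta_kf\|_{L^2}$. The series $\sum_k\Delta_kf$ therefore converges uniformly, and its sum is $f$ by continuity. The Cauchy--Schwarz inequality applied to its tail gives the second bound.
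\end{proof}

\section{Interpolation at Random Points}\label{sec:int}
This section bounds the interpolation error and the inverse kernel matrix. For a finite set $\bz\subset X$ and $p\in\{2,\infty\}$, define
$$
P_p(\bz):=\sup\{\|f\|_{L^p}:\|f\|_H\le1,\ f|_\bz=0\}.
$$
These quantities are bounded and do not increase when points are added. Kernel interpolation is an orthogonal projection in $\cH_\bK$, and its error vanishes at the nodes. Hence, for any distinct nodes $\bx$,
\begin{equation}\label{error}
\Big|v^\top f(t)-\sum_j(U_j(t)v)^\top f(x_j)\Big|\le CP_\infty(\bx)\|v\|_2\|f\|_{H^d},\qquad f\in H^d,\ v\in\bR^d.
\end{equation}

\subsection{The Power Function}
The first lemma is known from the analysis of Nystr\"om methods \cite{RCR}. We include a short proof.

\begin{lemma}\label{lem:zeros}
Let $\cG$ be a closed subspace of $H$ on which $\|f\|_\infty\le P\|f\|_H$. Let $A>0$, and let $z_1,\dots,z_N$ be independent with density $\rho$, where $\sqrt m\le N\le m$. With probability at least $1-m^{-A}$, every $f\in\cG$ vanishing at these points satisfies
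$$
\|f\|_{L^2}^2\le C_AP^2\frac{\log m}N\|f\|_H^2 .
$$
\end{lemma}
\begin{proof}
Let $\cG_j$ consist of the functions in $\cG$ vanishing at $z_1,\dots,z_j$, and let $g_x\in\cG_j$ represent evaluation at $x$. The operator $T_j=\int g_x\otimes g_x\,\rho(x)dx$ on $\cG_j$ has quadratic form $\int f^2\rho$, and $\tr T_0\le P^2$. The operator $T_{j+1}$ is the compression of $T_j$ to the orthogonal complement of $g=g_{z_{j+1}}$. Jensen's inequality in an eigenbasis of $T_{j+1}$ gives
$$
\tr T_{j+1}^p\le\tr T_j^p-P^{-2}\langle T_j^pg,g\rangle_H,\qquad p\in\bN .
$$
Thus $a_p(j):=\bE\tr T_j^p$ satisfies $a_p(j+1)\le a_p(j)-P^{-2}a_{p+1}(j)$. By monotonicity in $j$, we get $l\,a_{p+1}(j+l)\le P^2a_p(j)$, and hence $a_{p+1}(pl)\le P^2(P^2/l)^p$. Take $p=\lceil(A+1)\log m\rceil$ and $l=\lfloor N/p\rfloor$. By Markov's inequality, $\|T_N\|>eP^2/l$ has probability at most $le^{-p-1}\le m^{-A}$.
\end{proof}

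For optimally chosen points, $P_\infty^2$ has order $q(q/m)^{2s-1}$; see \cite{KPUU} for the periodic case. We need almost this order for random points, because a further fixed power of $\log m$ would lower the exponent obtained in Section \ref{sec:leb}. The proof uses a multilevel iteration in the spirit of \cite{Krieg}, together with Talagrand's inequality in the following form \cite{Bous}. Consider a separable class of functions $F$ with $|F|\le b$ and $\bE F^2\le\sigma^2$, and let $S=\sup_F|N^{-1}\sum_jF(z_j)-\bE F|$. Then, with probability at least $1-e^{-u}$,
\begin{equation}\label{tal}
S\le2\bE S+C\sigma\sqrt{u/N}+Cbu/N.
\end{equation}

\begin{proposition}\label{prop:power}
Let $\eta\in(0,1)$ and $A>0$, and let $\bz$ consist of at least $m/3$ independent points with density $\rho$. With probability at least $1-m^{-A}$,
$$
P_\infty(\bz)^2\le Cq\Big(\frac{q^{1+\eta}}m\Big)^{2s-1},\qquad
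P_2(\bz)^2\le C\frac{\log m}m\,q\Big(\frac{q^{1+\eta}}m\Big)^{2s-1}.
$$
\end{proposition}
\begin{proof}
We reveal the points in rounds. Let $P$ be the value of $P_\infty$ for the points revealed so far. A round uses two new batches of $N$ points each, with $\sqrt m\le N\le m$. Put $A'=A+n+1$. Let $\cG$ be the space of functions vanishing on the old points and on the first batch. By Lemma \ref{lem:zeros}, outside an event of probability $m^{-A'}$, the functions in its unit ball satisfy
$$
\|f\|_\infty\le P,\qquad\|f\|_{L^2}^2\le CP^2(\log m)/N.
$$

For a small constant $\varepsilon$, choose $J$ with $2^J\le\varepsilon N/q^{1+\eta}<2^{J+1}$. Fix $t$, and let $\pi$ equal $\Pi_J(t,\cdot)$ where $|\Pi_J(t,\cdot)|\le q^\eta2^J$ and zero elsewhere. By (\ref{proj}) with a fixed $p>1+1/\eta$,
$$
\|\Pi_J(t,\cdot)-\pi\|_{L^1}\le Cq^{1-\eta(p-1)}=o(1).
$$
Apply (\ref{tal}) to the second batch and the functions $F=\pi f/\rho$, with $f$ in the unit ball of $\cG$. Here $S$ is the norm of an average of independent centered vectors in $\cG$. Therefore
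$$
\bE S\le CP\|\pi\|_{L^2}/\sqrt N\le CP\sqrt{q2^J/N}\le C\sqrt\varepsilon P.
$$
We may take $b=Cq^\eta2^JP$ and $\sigma=Cb\sqrt{(\log m)/N}$. With $u=A'\log m$, the other two terms of (\ref{tal}) are at most $Cb(\log m)/N\le C\varepsilon P$, since $\log m\le q$.

It follows that $|\Pi_Jf(t)|\le C\sqrt\varepsilon P$ whenever $f$ also vanishes on the second batch. The function $\Pi_Jf$ is a polynomial of bounded degree on each dyadic cube of side $2^{-J}$. Its supremum is thus at most $C$ times its maximum modulus on a fixed set of at most $m^n$ points $t$. We take a union bound over this set. The constant in $C\sqrt\varepsilon P$ does not depend on $\varepsilon$, so we can fix $\varepsilon$ to make it at most $4^{-s}P$. By (\ref{proj}), the round replaces $P$ by a number at most
$$
4^{-s}P+C\sqrt q\,(q^{1+\eta}/N)^{s-1/2}.
$$

Run one round for each power of two $N$ in $[\sqrt m,m/24]$, in increasing order. This uses at most $m/6$ points. The initial value of $P$ contributes $O(m^{-s})$, and the other terms form a geometric sum dominated by the last round. This proves the first estimate. Lemma \ref{lem:zeros}, applied to $\lfloor m/6\rfloor$ unused points, gives the second. The total failure probability is at most $m^{-A}$.
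\end{proof}

\subsection{The Inverse Kernel Matrix}
Fix a smooth function $\phi:\bR\to[0,1]$ supported in $[-1,1]$ with $\phi(0)=1$.

\begin{lemma}\label{lem:ext}
Fix $\eta\in(0,1)$ and $x_0\in X$. With high probability, for every $a\in\bR^{m+1}$ there is $f\in H$ such that
$$
f(x_j)=a_j\ \ (0\le j\le m),\qquad\|f\|_H^2\le m^\eta\tau\|a\|_2^2,\qquad\|f\|_\infty\le C\|a\|_2.
$$
\end{lemma}
\begin{proof}
Let $\delta=m^{-1-\eta/(2s)}$. For $b\in\{1,2\}$, join $i\ne j$ by an edge of color $b$ if $|x_i^{(b)}-x_j^{(b)}|\le2\delta$. The vertex $0$ is isolated with probability $1-O(m\delta)$. Fix an integer $\nu>2s/\eta$. The expected number of trees on $\nu+1$ of the other vertices is $O(m(m\delta)^\nu)=o(1)$. So with high probability every component has at most $\nu$ vertices.

Call a nonempty set of vertices a core if each of its vertices has neighbors of both colors in the set. A core of size $l$ contains a forest of each color with at least $l/2$ edges. The two coordinates are independent under Lebesgue measure, so the expected number of cores of size $l\le\nu$ in $\{1,\dots,m\}$ is $O((m\delta)^l)=o(1)$. If there are none, we can order each component so that every vertex $i$ has a color $b(i)$ in which it has no later neighbor.

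Put $\psi_i(x)=\phi\big((x^{(b(i))}-x_i^{(b(i))})/\delta\big)$. The matrix $[\psi_i(x_j)]$ is block diagonal. Its blocks are unit triangular, have size at most $\nu$, and have entries in $[0,1]$. Hence some $f=\sum_ic_i\psi_i$ with $\|c\|_2\le C\|a\|_2$ interpolates $a$. The supports of the $\psi_i$ of one color overlap at most $\nu$ times. Thus $\|f\|_\infty\le C\|c\|_2$ and $\|f\|_H^2\le C\delta^{1-2s}\|c\|_2^2$, and $\delta^{1-2s}=o(m^\eta\tau)$.
\end{proof}

\begin{corollary}\label{cor:l2}
Fix $\eta\in(0,1)$ and $x_0\in X$. With high probability, the inverses of $\bK[\bx]$ and $\bK[\bx\cup\{x_0\}]$ have spectral norm at most $Cm^\eta\tau$, and $\sup_{t\in X}\|U(t)\|\le m^\eta$.
\end{corollary}
\begin{proof}
The quadratic form of an inverse kernel matrix is the least squared $\cH_\bK$ norm of an interpolant. The first claim follows by applying Lemma \ref{lem:ext} to each task. For the second, let $\|v\|_2=1$, and use the lemma to find $f$ with $f(x_j)=U_j(t)v$ for $j\ge1$ and $f(x_0)=0$. Then (\ref{error}) gives
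$$
\|U(t)v\|_2^2\le C\big(1+P_\infty(\bx)\sqrt{m^\eta\tau}\big)\|U(t)v\|_2 .
$$
By Proposition \ref{prop:power}, $P_\infty(\bx)^2\tau\le m^{o(1)}$.
\end{proof}

\section{The Lebesgue Constant}\label{sec:leb}
Corollary \ref{cor:l2} already gives $\Lambda(\bx)\le m^{1/2+o(1)}$. We now prove the matching lower bound at an arbitrary prescribed point $t$.

Fix $t\in X$ and $\eta\in(0,1/20)$, and put $x_0=t$. Let $Q$ be the inverse kernel matrix of $x_0,\dots,x_m$, with blocks $Q_{ij}$, and set
$$
T_{ji}:=Q_{ji}Q_{ii}^{-1},\qquad j\ne i.
$$
By block inversion, $-T_{ji}$ is the weight of $x_j$ when one interpolates at $x_i$ from all the other points. In particular, $T_{j0}=-U_j(t)$.

\subsection{Growth in One Step}
Choose $J$ with $2^J\le m/q^{1+2\eta}<2^{J+1}$. For $b\in\{1,2\}$ define
$$
\Sigma_b:=\{k:|k|=J,\ k_i\le\eta J/n\mbox{ for }i\ne b\},\qquad
w_b(z):=\sum_{k\in\Sigma_b}\prod_{i=1}^n\phi(2^{k_i}z^{(i)}).
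$$
The sets $\Sigma_1$ and $\Sigma_2$ have the same size $q'$, with $cq\le q'\le Cq$, and $w_b(0)=q'$. Put $h=m^{-1+2\eta}$ and $B=q^{2+2\eta}$. We shall use three properties of these functions:
\begin{gather}
w_b(z)>0\ \Longrightarrow\ |z^{(b)}|\le h,\label{w1}\\
m\vol\{w_b>0\}\le CB,\qquad m\int w_b^p\le C_pB\quad(p\in\bN),\label{w2}\\
m^2\|w_1*w_2\|_\infty\le CB^2m^\eta.\label{w3}
\end{gather}
The first holds because $k_b\ge(1-\eta)J$ on $\Sigma_b$. The second follows from $w_b\le\chi_J$ and (\ref{overlap}). For the third, let $k\in\Sigma_1$ and $k'\in\Sigma_2$. Then $\sum_i\min\{k_i,k_i'\}\le\eta J$, so $\one_{D_k}*\one_{D_{k'}}\le\vol(D_k\cap D_{k'})\le2^{n-2J+\eta J}$.

\begin{lemma}\label{lem:step}
With high probability, for all $0\le i\le m$, $b\in\{1,2\}$ and $v\in\bR^d$,
$$
\sum_{j\ne i}w_b(x_j-x_i)\|T_{ji}v\|_2\ge\frac{q'}2\|v\|_2.
$$
\end{lemma}
\begin{proof}
The $H^s(0,1)$ inner product of $\phi(2^l(\cdot-a))$ and $\phi(2^{l'}(\cdot-a))$ has modulus at most $C2^{(s-1/2)(l+l')}2^{-|l-l'|/2}$. Multiplying over the coordinates and summing over pairs in $\Sigma_b$ gives
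$$
\|w_b(\cdot-x_i)\|_H^2\le Cq2^{(2s-1)J}.
$$
Apply Proposition \ref{prop:power} to the two halves of the sample. The set $\{x_j:j\ne i\}$ contains one of them. Use (\ref{error}) for this set, at the point $x_i$, with $f=w_b(\cdot-x_i)v$. Its right-hand side is at most
$$
Cq\,(q^{1+\eta}2^J/m)^{s-1/2}\|v\|_2^2=o(q)\|v\|_2^2 .
$$
Since $v^\top f(x_i)=q'\|v\|_2^2$, the claim follows.
\end{proof}

\subsection{Walks}
A {\it walk} of length $l$ is a sequence $\omega=(i_0,\dots,i_l)$ with $i_0=0$ and $i_j\ne i_{j-1}$ whose weight
$$
W(\omega):=\prod_{j=1}^lw_{b_j}(z_j-z_{j-1}),\qquad z_j:=x_{i_j},
$$
is positive. Here $b_j=1$ for odd $j$ and $b_j=2$ for even $j$. Let $\Omega$ be the set of walks of length
$$
\ell:=\Big\lfloor\Big(\frac12-7\eta\Big)\frac{\log m}{\log q}\Big\rfloor .
$$
Since $q\to\infty$, we have $\ell\le\log m$ and, for each constant $C>0$,
\begin{equation}\label{sizes}
C^\ell=m^{o(1)},\qquad(q'/2)^\ell=m^{1/2-7\eta+o(1)},\qquad B^\ell\le m^{1-13\eta}.
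\end{equation}

\begin{lemma}\label{lem:walks}
With high probability the following statements hold.
\begin{description}
\item[(i)] No walk in $\Omega$ repeats an index.
\item[(ii)] At most $m^{o(1)}$ walks in $\Omega$ have the same endpoint.
\item[(iii)] $W(\omega)\le m^\eta$ for all $\omega\in\Omega$.
\end{description}
\end{lemma}
\begin{proof}
We bound expected counts by integrating out the points in reverse order of first appearance. By (\ref{w2}), a step to a new index contributes a factor at most $CB$, including the choice of the index.

(i) Call a walk {\it generic} if, for each $j\ge1$, the point $z_j$ differs from every earlier point of the walk by more than $3h$ in coordinate $3-b_j$. In a generic walk,
\begin{equation}\label{apart}
|z_j^{(b)}-z_a^{(b)}|>2h\qquad\mbox{for }a\le j-2,\ b\in\{1,2\}.
\end{equation}
For $b\ne b_j$ this is immediate. For $b=b_j$ it follows from the condition at step $j-1$ and (\ref{w1}). In particular, a generic walk repeats no index.

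Consider a walk stopped at the first step $j$ at which the condition fails. The preceding argument for $b=b_j$ still applies, so $i_j$ is new. The point $z_j$ lies in a set of volume at most $12\ell h^2$ determined by the earlier points. The expected number of such stopped walks with $j\le\ell$ is therefore at most
$$
C\ell^2(CB)^\ell mh^2\le m^{-9\eta+o(1)}.
$$
So with high probability all walks in $\Omega$ are generic.

(ii) Fix an integer $r>1/\eta$. We count the $(r+1)$-tuples of generic walks in $\Omega$ with a common endpoint, in which each walk after the first contains an index not used by the preceding walks. A step to an old index has at most $(r+1)(\ell+1)\le CB$ choices.

In each walk after the first, the last new index is followed by an index of an earlier walk, because the endpoint is old. There are at most $C\ell^2$ choices for its position and for that old index. The two steps adjacent to the new point have different values of $b$. By (\ref{w1}), the new point lies in a set of volume at most $4h^2$ determined by points that appeared before it. The expected number of tuples is thus at most
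$$
(CB)^\ell\big(C\ell^2(CB)^\ell mh^2\big)^r\le m^{1-9\eta r+o(1)}=o(1).
$$
If there is no such tuple, all walks with a given endpoint use only the indices of at most $r$ generic walks. By (\ref{apart}), a slab of width $2h$ in coordinate $1$ or $2$ contains at most two points of a generic walk. Each step therefore has at most $2r$ choices, and $(2r)^\ell=m^{o(1)}$.

(iii) Fix an integer $p>1/\eta$. By (\ref{w2}), the sum of $W(\omega)^p$ over the walks without repeated indices has expectation at most $(C_pB)^\ell\le m$. Now use (i) and Markov's inequality.
\end{proof}

\subsection{Multiplication of Weights}
The blocks of the inverse of a block tridiagonal matrix obey the product rule of a Gaussian Markov chain. We need a stable version of this classical fact.

\begin{lemma}\label{lem:tri}
Let $M$ be a symmetric positive definite matrix with blocks indexed by $0,\dots,\ell$. Let $R=M^{-1}$, $\kappa=\|M\|\|R\|$ and $G_l=R_{l,l-1}R_{l-1,l-1}^{-1}$. Let $F$ be obtained from $M$ by setting its three central block diagonals to zero. Then
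$$
\|R_{\ell0}R_{00}^{-1}-G_\ell\cdots G_1\|\le2\ell\kappa^3\|R\|\|F\|.
$$
\end{lemma}
\begin{proof}
Fix $l\ge2$, and let $I=\{l,\dots,\ell\}$ and $I'=\{0,\dots,l-2\}$. For $a<l$, the identity $(MR)_{Ia}=0$ reads
$$
R_{Ia}=-M_{II}^{-1}M_{I,l-1}R_{l-1,a}-M_{II}^{-1}F_{II'}R_{I'a}.
$$
Since $\|M_{II}^{-1}\|\le\|R\|$, its first block row has the form $R_{la}=AR_{l-1,a}+Y_a$, where $A$ does not depend on $a$ and $\|Y_a\|\le\|R\|^2\|F\|$. Eliminate $A$ between the cases $a=0$ and $a=l-1$. Using $\|R_{aa}^{-1}\|\le\|M\|$, we get
$$
\|R_{l0}-G_lR_{l-1,0}\|=\|Y_0-Y_{l-1}R_{l-1,l-1}^{-1}R_{l-1,0}\|\le2\kappa\|R\|^2\|F\|.
$$
Each matrix $R_{ll}^{-1/2}R_{l,l-1}R_{l-1,l-1}^{-1/2}$ is a contraction, because $R$ is positive definite. Hence $\|G_\ell\cdots G_{l+1}\|\le\sqrt\kappa$. It remains to multiply the identity
$$
R_{\ell0}-G_\ell\cdots G_1R_{00}=\sum_{l=2}^\ell G_\ell\cdots G_{l+1}(R_{l0}-G_lR_{l-1,0})
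$$
on the right by $R_{00}^{-1}$.
\end{proof}

For $\omega\in\Omega$ write $T(\omega):=T_{i_\ell i_{\ell-1}}\cdots T_{i_1i_0}$.

\begin{lemma}\label{lem:mult}
With high probability,
$$
\sum_{\omega\in\Omega}W(\omega)\|T(\omega)-T_{i_\ell0}\|\le m^{1/2-8\eta+o(1)}.
$$
\end{lemma}
\begin{proof}
By Lemma \ref{lem:walks}(i), we need only consider sequences $\omega$ of distinct indices. Fix one. Let $\bz$ be the set of the $m-\ell$ sampling points outside it, and let $\bC$ be the reproducing kernel of the subspace of $\cH_\bK$ vanishing on $\bz$. The Schur complement formula shows that
$$
M:=[\bC(z_a,z_l)]_{a,l=0}^\ell\quad\mbox{is the inverse of}\quad R:=[Q_{i_ai_l}]_{a,l=0}^\ell .
$$
The essential point is that $\bC$ is independent of the points $z_1,\dots,z_\ell$ of the walk.

For a unit vector $v$, the function $\bC(\cdot,x)v$ vanishes on $\bz$ and has norm at most $CP_\infty(\bz)$. Consequently,
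$$
\|M\|\le C\ell P_\infty(\bz)^2,\qquad\sup_{x\in X}\int_X\|\bC(z,x)\|\,dz\le CP_\infty(\bz)P_2(\bz).
$$
Apply Proposition \ref{prop:power} with $A=2s$. It gives
$$
\bE\,[P_\infty(\bz)P_2(\bz)]\le m^{-1/2+o(1)}/\tau.
$$
By independence, the expected number of walks for which its conclusion fails is at most $(CB)^\ell m^{-2s}=o(1)$. So with high probability $\|M\|\le m^{o(1)}/\tau$ for all walks. Corollary \ref{cor:l2} gives $\|R\|\le\|Q\|\le Cm^\eta\tau$. By Lemma \ref{lem:tri}, with high probability all $\omega\in\Omega$ satisfy
\begin{equation}\label{TF}
\|T(\omega)-T_{i_\ell0}\|\le m^{4\eta+o(1)}\tau\sum_{0\le a\le l-2\le\ell-2}\|\bC(z_l,z_a)\|.
\end{equation}

Fix $a\le l-2$. We estimate the unconditional expectation of $\sum_\omega W(\omega)\|\bC(z_l,z_a)\|$. There are at most $m^\ell$ index sequences. For each of them, hold $\bz$ fixed and integrate out $z_\ell,\dots,z_{l+1}$ by (\ref{w2}). Next integrate out $z_{l-1}$ by (\ref{w3}), which is possible because $a\ne l-1$. Then integrate $\|\bC(z_l,z_a)\|$ in $z_l$, and use (\ref{w2}) for the remaining points. The expectation is at most
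$$
(CB)^\ell m^\eta\,\bE\,[P_\infty(\bz)P_2(\bz)]\le m^{1/2-12\eta+o(1)}/\tau.
$$
Sum over $a$ and $l$, apply Markov's inequality at the cost of a factor $\log m$, and insert the result in (\ref{TF}).
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:Leb}
Let $n\ge2$, let $\bK$ have mixed smoothness $s$, and let $\theta>0$. With high probability,
$$
m^{1/2-\theta}\le\Lambda(\bx)\le m^{1/2+\theta}.
$$
Moreover, for each fixed $t\in X$, with high probability $\|U(t)v\|_1\ge m^{1/2-\theta}\|v\|_2$ for all $v\in\bR^d$.
\end{theorem}
\begin{proof}
Take $\eta<\min\{\theta/8,1/20\}$. Corollary \ref{cor:l2} gives $\Lambda(\bx)\le\sqrt{md}\,m^\eta$. For the lower bound, let $\|v\|_2=1$. Applying Lemma \ref{lem:step} once for each step and using (\ref{sizes}), we obtain
$$
\sum_{\omega\in\Omega}W(\omega)\|T(\omega)v\|_2\ge(q'/2)^\ell=m^{1/2-7\eta+o(1)}.
$$
By Lemma \ref{lem:mult}, replacing $T(\omega)$ by $T_{i_\ell0}=-U_{i_\ell}(t)$ changes the sum by at most $m^{1/2-8\eta+o(1)}$. Parts (ii) and (iii) of Lemma \ref{lem:walks} then give
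$$
m^{1/2-7\eta+o(1)}\le\sum_{\omega\in\Omega}W(\omega)\|U_{i_\ell}(t)v\|_2\le m^{\eta+o(1)}\|U(t)v\|_1 .
$$
As $8\eta<\theta$, the proof is finished.
\end{proof}

The weights are in fact spread over nearly the whole sample. This also determines their $\ell^p$ norms, which for $p<1$ are relevant to the spaces of \cite{WSZ}.

\begin{corollary}
Fix $t\in X$, a unit vector $v$ and $\theta>0$. With high probability, at least $m^{1-\theta}$ entries of $U(t)v$ have modulus at least $m^{-1/2-\theta}$. For each $0<p\le2$, $\|U(t)v\|_p=m^{1/p-1/2+o(1)}$ in probability.
\end{corollary}
\begin{proof}
Let $u=U(t)v$. The entries of modulus at least $\|u\|_1/(2md)$ carry at least half of $\|u\|_1$. By the Cauchy--Schwarz inequality there are at least $\|u\|_1^2/(4\|u\|_2^2)$ of them. Theorem \ref{thm:Leb} and Corollary \ref{cor:l2} give the first claim, and hence the lower bound for $\|u\|_p$. The upper bound follows from $\|u\|_p\le(md)^{1/p-1/2}\|u\|_2$.
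\end{proof}

\section{A Sharp Relaxed Representer Theorem}\label{sec:rep}
In this section we let the factor in (\ref{relaxed}) depend on $\lambda$. Call a nonnegative loss {\it Lipschitz} if $|L(u,\by)-L(u',\by)|\le\|u-u'\|_1$ for all $u,u'\in\bR^{md}$. Sums of absolute, hinge, logistic or quantile losses are examples. Let $\beta(\bx,\lambda)$ be the least $\beta\ge0$ for which (\ref{relaxed}) holds for all Lipschitz losses and all $\by$. Below, $e$ ranges over the coordinate vectors of $\bR^d$.

\begin{lemma}\label{lem:beta}
For every $\lambda>0$,
$$
\beta(\bx,\lambda)=\sup_{t,e}\ \min_{c\in\bR^{md}}\Big(\|c\|_1+\frac1\lambda\|\bK[\bx]c-\bK_\bx(t)e\|_1\Big).
$$
\end{lemma}
\begin{proof}
Denote the right-hand side by $\beta'$. In (\ref{relaxed}), take $L(u,\by)=\|u-\by\|_1$ and $\by=\bK_\bx(t)e$, and use the competitor $\bK(t,\cdot)e$. This gives $\beta(\bx,\lambda)\ge\beta'$.

Conversely, write $f\in\cB_\bK$ as $\sum a_{t,e}\bK(t,\cdot)e$ with $\sum|a_{t,e}|=\|f\|_{\cB_\bK}$. Let $c_{t,e}$ attain the minimum above, and let $g\in\cS^\bx$ have coefficient vector $\sum a_{t,e}c_{t,e}$. Then
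$$
\|g(\bx)-f(\bx)\|_1+\lambda\|g\|_{\cB_\bK}\le\lambda\beta'\|f\|_{\cB_\bK},
$$
which implies (\ref{relaxed}) with the factor $\beta'$.
\end{proof}

We therefore look for weights of bounded $\ell^1$ norm that reproduce $\bK(t,\cdot)$ almost exactly. We shall use the fact that, with high probability, every axis-parallel box $D$ satisfies
\begin{equation}\label{boxes}
\#(\bx\cap D)\le C(m\vol D+\log m).
\end{equation}
For dyadic boxes of volume at least $1/(2m)$, this is Chernoff's inequality and a union bound. Each smaller dyadic box lies in one of these with volume at most $1/m$. A general box is covered by $2^n$ dyadic boxes of comparable volume.

The weights come from least squares on a Smolyak space built from a bounded number of widely spaced levels. For related work on trigonometric hyperbolic crosses, see \cite{DP} on discretization of the uniform norm, including by random points, and \cite{Dung} on least squares.

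\begin{lemma}\label{lem:ls}
Fix $\eta\in(0,1/2)$. There are an integer $J_0$ with $cm^{1-2\eta}\le2^{J_0}\le m$ and a projection $\Pi=\sum_{k\in\mathcal J}\Delta_k$, with $\mathcal J\supset\{|k|\le J_0\}$, having the following property. With high probability there are functions $c_j$ on $X$ such that
$$
\sup_{t\in X}\sum_{j=1}^m|c_j(t)|\le C,\qquad f=\sum_{j=1}^mf(x_j)c_j\quad\mbox{for all $f$ in the range $V$ of $\Pi$}.
$$
\end{lemma}
\begin{proof}
Let $\nu=\lceil n/\eta\rceil$, $a=\lfloor(1-\eta)(\log_2m)/(\nu+n)\rfloor$ and $J_0=a\nu$. Define
$$
\Pi:=\sum_{|l|\le\nu+n}\ \bigotimes_{i=1}^n(E_{al_i}-E_{a(l_i-1)}).
$$
This is the sum of the $\Delta_k$ with $\sum_i\lceil k_i/a\rceil\le\nu+n$, and these include all $k$ with $|k|\le J_0$. It is also a signed sum of a bounded number of operators $\bigotimes_iE_{k_i}$ with $2^{|k|}\le m^{1-\eta}$. Hence $|\Pi(t,x)|\le Cm^{1-\eta}$, and (\ref{boxes}) gives
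\begin{equation}\label{emp}
\sup_{t\in X}\frac1m\sum_{j=1}^m|\Pi(t,x_j)|\le C .
\end{equation}

Define $Gf=m^{-1}\sum_j\Pi(\cdot,x_j)f(x_j)/\rho(x_j)$ on $V$. With respect to the $L^2$ inner product, $G$ is a sum of independent positive semidefinite operators of norm at most $Cm^{-\eta}$, and $\bE G=I$. The matrix Chernoff inequality \cite{Tropp} bounds the probability that $\|G-I\|>\varepsilon$ by $2\dim V\exp(-c\varepsilon^2m^\eta)$ for $0<\varepsilon<1$. So $\|G-I\|\le m^{-\eta/3}$ with high probability.

On $V$ we have $\|f\|_\infty\le C\sqrt m\|f\|_{L^2}$. Together with (\ref{emp}), this yields
$$
\|(I-G)^jf\|_\infty\le\min\{C^j,\ Cm^{1/2-j\eta/3}\}\|f\|_\infty,\qquad f\in V.
$$
Use the first bound for $j\le2/\eta$ and the second for larger $j$. The Neumann series then shows that $G^{-1}$ is bounded in the supremum norm, uniformly in $m$. The functions $c_j=G^{-1}\Pi(\cdot,x_j)/(m\rho(x_j))$ reproduce $V$. By (\ref{emp}), $\|\sum_j\pm c_j\|_\infty\le C$ for all choices of signs.
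\end{proof}

The second main result follows. It contains (\ref{phases}).

\begin{theorem}\label{thm:rep}
Let $n\ge2$, let $\bK$ be a product Mat\'ern kernel (\ref{matern}), and let $\theta>0$. There is a constant $C$, independent of $m$, such that with high probability, simultaneously for all $\lambda>0$,
$$
m^{-\theta}\min\Big\{\sqrt m,\frac{m^{1-2s}}\lambda\Big\}\le\beta(\bx,\lambda)\le C+m^\theta\min\Big\{\sqrt m,\frac{m^{1-2s}}\lambda\Big\}.
$$
In particular, (\ref{relaxed}) holds with $\beta=C+1$ for all $\lambda\ge m^{1-2s+\theta}$, all outputs and all Lipschitz losses.
\end{theorem}
\begin{proof}
We may assume that $\theta<1$. Let $\eta=\theta/(5s)$.

We begin with the lower bound. Fix $t$ and $e$, let $c$ attain the minimum in Lemma \ref{lem:beta}, and put $r=\bK[\bx]c-\bK_\bx(t)e$. Then $U(t)e=c-\bK[\bx]^{-1}r$. By Theorem \ref{thm:Leb} and Corollary \ref{cor:l2},
$$
m^{1/2-\eta}\le\|c\|_1+Cm^{1/2+\eta}\tau\|r\|_1\le(1+Cm^{1/2+\eta}\lambda\tau)\,\beta(\bx,\lambda).
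$$
Since $2\eta<\theta$, this is the required estimate.

For the upper bound, the choice $c=U(t)e$ gives $\beta(\bx,\lambda)\le\Lambda(\bx)\le m^{1/2+\theta}$. It remains to prove that $\beta(\bx,\lambda)\le C+m^\theta/(\lambda\tau)$.

The derivative $\varphi_s^{(2s-2)}$ is Lipschitz, and $\varphi_s^{(2s)}$ is bounded on each side of $0$. For $l\ge1$, the operator $E_l-E_{l-1}$ acts separately on dyadic intervals of length $2^{1-l}$ and annihilates polynomials of degree less than $2s$. Taylor's formula in each factor of (\ref{matern}) therefore gives
\begin{equation}\label{decay}
\big\|\Delta_k[\bK(x,\cdot)](t)\big\|\le C2^{-2s|k|}\prod_{i=1}^n\Big(1+2^{k_i}\one_{\{|x^{(i)}-t^{(i)}|\le2^{1-k_i}\}}\Big).
\end{equation}
Set ${\bf Z}(x,t)=\bK(x,t)-\Pi[\bK(x,\cdot)](t)$, with $\Pi$ from Lemma \ref{lem:ls}. Expand the product in (\ref{decay}) and apply (\ref{boxes}) to each of its $2^n$ terms. We obtain
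$$
\sup_{t\in X}\sum_{i=1}^m\|{\bf Z}(x_i,t)\|\le C\sum_{|k|>J_0}2^{-2s|k|}\big(m+2^{|k|}\log m\big)\le m^{4s\eta+o(1)}/\tau.
$$
Now let $c$ have the blocks $c_j(t)e$, so that $\|c\|_1\le C$. Since the $c_j$ reproduce $V$, the $i$th block of $\bK[\bx]c-\bK_\bx(t)e$ equals
$$
\sum_{j=1}^mc_j(t){\bf Z}(x_i,x_j)e-{\bf Z}(x_i,t)e .
$$
Summing over $i$ gives $\|\bK[\bx]c-\bK_\bx(t)e\|_1\le m^\theta/\tau$. Lemma \ref{lem:beta} completes the proof.
\end{proof}

Both main theorems are asymptotic in $m$ for fixed $n$, and we have not tracked how the constants depend on $n$. At the threshold $\lambda=m^{1-2s}$, Theorem \ref{thm:rep} gives $\beta=m^{o(1)}$ and does not decide whether $\beta$ is bounded.

\section{Regularization Networks with the Square Loss}
We finish with the model computed in \cite{LSZ},
\begin{equation}\label{lasso}
\min_{f\in\cS^\bx}\|f(\bx)-\by\|_2^2+\lambda\|f\|_{\cB_\bK}.
\end{equation}
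In this section $\bK$ is a product Mat\'ern kernel.

\begin{corollary}\label{cor:sq}
For each $\theta>0$ there is a constant $\beta$ such that, with high probability, (\ref{relaxed}) holds for the square loss, all $\by$, and all $\lambda\ge2\|\by\|_2m^{1-2s+\theta}$.
\end{corollary}
\begin{proof}
We may assume that $a:=\|\by\|_2>0$. Replace each square $z^2$ in the loss by the Huber function, which equals $z^2$ for $|z|\le a$ and $2a|z|-a^2$ otherwise. The new loss is convex, does not exceed the square loss, and becomes Lipschitz after division by $2a$.

Comparison with $f=0$ shows that all residuals of a minimizer of (\ref{lasso}) have modulus at most $a$. The two losses have the same value and gradient there. By convexity, the two problems have the same minimum over $\cS^\bx$. Now apply Theorem \ref{thm:rep} with the parameter $\lambda/(2a)$.
\end{proof}

With a bounded factor, the usual analysis of the lasso applies to every target in $\cB_\bK$, wherever its centers lie.

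\begin{corollary}
Let $\by=f_*(\bx)+\xi$, where $\|f_*\|_{\cB_\bK}\le1$ and $\xi$ is a standard Gaussian vector independent of $\bx$. Let $\lambda=m^{1/(4s+1)}(\log m)^n$. With high probability, the minimizer $\hat f$ of (\ref{lasso}) satisfies
$$
\frac1m\|\hat f(\bx)-f_*(\bx)\|_2^2\le Cm^{-\frac{4s}{4s+1}}(\log m)^n .
$$
\end{corollary}
\begin{proof}
With high probability $\|\by\|_2\le C\sqrt m$, so Corollary \ref{cor:sq} applies with $\theta=1/2$. Put $g=\hat f-f_*$. Comparison with $f_*$ gives
\begin{equation}\label{basic}
\|g(\bx)\|_2^2+\lambda\|g\|_{\cB_\bK}\le2\xi^\top g(\bx)+(\beta+1)\lambda .
\end{equation}
Condition on points satisfying (\ref{boxes}), and choose $2^J$ of order $m^{1/(4s+1)}$. Let $\xi'$ be the orthogonal projection of $\xi$ onto $\{(\Pi_Jf)(\bx):f\in H^d\}$, and put $\xi''=\xi-\xi'$. Then $\bE\|\xi'\|_2^2\le CJ^{n-1}2^J=o(\lambda)$.

Integrating (\ref{decay}) in $t$ gives $\|\Delta_kg\|_{L^1}\le C2^{-2s|k|}\|g\|_{\cB_\bK}$. Expand $\Delta_kg$, task by task, in the Legendre polynomials of supremum norm $1$ on the dyadic boxes of shape $k$. There are at most $C2^{|k|}$ of them, and the coefficients have $\ell^1$ norm at most $C2^{(1-2s)|k|}\|g\|_{\cB_\bK}$. By (\ref{boxes}) and the Gaussian maximal inequality, $|\xi''^\top g(\bx)|\le Z\|g\|_{\cB_\bK}$ for a random variable $Z$ that does not depend on $g$ and satisfies
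$$
\bE Z\le C\sum_{|k|>J}2^{(1-2s)|k|}\sqrt{|k|\,(m2^{-|k|}+\log m)}\le Cm^{\frac1{4s+1}}(\log m)^{n-\frac12}=o(\lambda).
$$
Thus $\|\xi'\|_2^2\le\lambda$ and $2Z\le\lambda$ with high probability. Then (\ref{basic}) gives $\|g(\bx)\|_2^2\le2\sqrt\lambda\|g(\bx)\|_2+(\beta+1)\lambda$, and so $\|g(\bx)\|_2^2\le C\lambda$.
\end{proof}

For the exponential kernel (\ref{exp}), the exponent is $4/5$ in every dimension. Ki, Fang and Guntuboyina \cite{KFG} obtained the same exponent for a closely related class, using knots on a full product grid. Here only the $m$ sampling points serve as centers.

\end{document}
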